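\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title{A short convergence proof for the\\ Component-Averaged Dykstra algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection layers let a neural network meet convex constraints that change with its input. For sparse constraints, the projection can be computed by the Component-Averaged Dykstra (CAD) algorithm. Rashwan, Briggs, Budd and Kreusser showed that CAD converges to a weighted projection, by reducing it to the Boyle--Dykstra theorem in a product space. We give a short proof of their theorem, in full generality, that needs neither the reduction nor any earlier convergence result. The proof expands one sum of squares in two ways. One expansion shows that it decreases and bounds the error. The other shows that, if its limit were positive, the squared norms of the correction vectors would eventually become negative.
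\end{abstract}

\section{Introduction}

Learned models are often used in settings where an infeasible output is of no value. One remedy is to project the output onto the feasible set $C$. When $C$ is an intersection of many simple sets $C_i$, Dykstra's algorithm \cite{dykstra,boyle} and its simultaneous version \cite{iusem} do this using only the projections onto the $C_i$. Censor's Component-Averaged Dykstra (CAD) algorithm \cite{censor} adapts the simultaneous version to sparse problems, by averaging each variable over only those constraints that involve it. Rashwan, Briggs, Budd and Kreusser \cite{projnet} build a Graph Neural Network around CAD, and their main theorem identifies its limit.

Their proof uses a sparse form of Pierra's product space \cite{pierra} to rewrite CAD as a two-set Dykstra iteration, and then invokes the theorem of Boyle and Dykstra \cite{boyle}. The analytic difficulty lies in that theorem, because the correction vectors stored by the algorithm may be unbounded. The standard proof \cite[Theorem~30.7]{book} estimates their growth and then finds a subsequence along which the steps are small enough to offset it. The same device appears in Pinto's compactness-free proof \cite{pinto}, and in Pang's analysis of parallel schemes \cite[Theorem~4.5]{pang}, which follows Gaffke and Mathar \cite{gaffke}.

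A second approach treats Dykstra-type methods as descent methods for a dual problem \cite{han,gaffke}. It is most effective under a constraint qualification, which provides a dual solution and, for suitable sets, convergence rates \cite{wang}. The theorem of \cite{projnet} has no such hypothesis. One can instead use estimates for proximal methods that hold against an arbitrary dual point \cite{guler,beck}. This requires identifying the dual iteration, proving that there is no duality gap, and converting dual values back into primal errors.

Our proof works directly with the CAD iterates and uses no upper bound on the corrections. It draws on two known ideas. The decreasing energy is a form of the one used by Boyle and Dykstra (see \cite[Lemma~3.3]{pinto}), and is closely related to the dual gap in \cite{gaffke} and the stopping sequence of Birgin and Raydan \cite{birgin}. Telescoping the squared norms of multipliers is familiar from dual subgradient and drift-plus-penalty methods \cite{nedic,neely,yu}, where it controls averages of the iterates. What we add is the observation that Dykstra's energy satisfies an exact telescoping identity of this kind, which forces it to vanish. We are not aware of an earlier convergence proof that proceeds in this way.

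\subsection{Contributions}

\begin{enumerate}
\item We prove \cite[Theorem~1]{projnet} for arbitrary closed convex constraints with a common point. The only tools are the variational inequality for a projection, convexity of the square, and the Bolzano--Weierstrass theorem.
\item We show that the identity behind the proof also bounds the error at every iteration.
\end{enumerate}

\subsection{Overview}

Section~\ref{sec:setting} fixes notation and recalls the algorithm. Section~\ref{sec:analysis} states the results and compares the argument with the existing one, and Section~\ref{sec:conclusion} sums up. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Projection onto sparse convex constraints}\label{sec:setting}

\subsection{Preliminaries}

\paragraph{Constraint sets}
Let $C_1,\dots,C_m\subset\mathbb R^n$ be closed and convex, with $C=\bigcap_i C_i\neq\emptyset$. Membership of $C_i$ depends only on the variables in a set $N_i\subset\{1,\dots,n\}$. This covers the sets $\{v: g_i((v_j)_{j\in N_i})\le 0\}$ of \cite{projnet}, since a real-valued convex function $g_i$ on $\mathbb R^{N_i}$ is continuous. Put $L_j=\{i:j\in N_i\}$ and $l_j=|L_j|$. We take $l_j\ge1$ for all $j$, as the definition of the algorithm requires.

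\paragraph{Norms}
Without a subscript, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean. We also write
\[
\|v\|_{N_i}^2=\sum_{j\in N_i}v_j^2,\qquad
\langle u,v\rangle_l=\sum_{j=1}^n l_ju_jv_j,\qquad
\|v\|_l^2=\langle v,v\rangle_l=\sum_{i=1}^m\|v\|_{N_i}^2 .
\]

\paragraph{Projections}
The Euclidean projections onto $C$ and $C_i$ are $P_C$ and $P_{C_i}$. The point $y=P_{C_i}(w)$ satisfies the variational inequality
\begin{equation}\label{eq:vi}
\langle w-y,\,y\rangle\ \ge\ \langle w-y,\,c\rangle\qquad\text{for all }c\in C_i .
\end{equation}
Moreover, $w-y$ vanishes outside $N_i$, because $C_i$ does not restrict those variables.

\subsection{The CAD algorithm}

Given an input $x\in\mathbb R^n$, CAD starts from $x^1=x$ with corrections $p_1^1=\dots=p_m^1=0$. For $k\ge1$ it computes
\begin{equation}\label{eq:cad}
y_i^k=P_{C_i}(x^k+p_i^k),\qquad
p_i^{k+1}=x^k+p_i^k-y_i^k,\qquad
x_j^{k+1}=\frac1{l_j}\sum_{i\in L_j}y_{ij}^k ,
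\end{equation}
where $y_{ij}^k$ is component $j$ of $y_i^k$. By the last remark on projections, every $p_i^k$ vanishes outside $N_i$, and hence so does $x^k-y_i^k=p_i^{k+1}-p_i^k$.

\section{Analysis of the CAD algorithm}\label{sec:analysis}

\subsection{Convergence}

The limit of CAD is the point of $C$ nearest to $x$ when each variable is weighted by the number of constraints that involve it.

\begin{theorem}[Rashwan, Briggs, Budd and Kreusser \cite{projnet}]\label{th:main}
For every $x\in\mathbb R^n$, the iterates $x^k$ of \eqref{eq:cad} converge to
\[
P_C^l(x)=\argmin_{v\in C}\|v-x\|_l^2 .
\]
Consequently, with $D=\diag(\sqrt{l_1},\dots,\sqrt{l_n})$, CAD applied to the input $D^{-1}x$ and the sets $D^{-1}C_i$ converges to $D^{-1}P_C(x)$.
\end{theorem}

The proof is given in Appendix~\ref{sec:mainproof}. After moving $P_C^l(x)$ to the origin, it uses a non-increasing energy $E_k\ge\|x^{k+1}\|_l^2$ that satisfies
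\[
E_k=\bigl(\|x\|_l^2-\|x-x^k\|_l^2\bigr)+S_k-S_{k+1},\qquad S_k=\sum_i\|p_i^k\|^2 .
\]
The iterates approach $C$, and no point of $C$ is closer to $x$ than the origin, so the bracket has upper limit at most $0$. If $E_k$ had a positive limit, the non-negative sequence $S_k$ would eventually drop by a fixed amount at every step, which is impossible.

\subsection{Comparison with the existing proof}

Written out together with the theorem it cites, the proof in \cite{projnet} has five parts.
\begin{enumerate}
\item Construct two sets in $\mathbb R^{m\times n}$, compute the projections onto them, and match the two-set iterates with those of CAD by induction.
\item Prove an energy inequality. This makes the iterates bounded, their cluster points feasible, and the step lengths $a_k$ square-summable.
\item Bound the norms of the corrections by $a_1+\dots+a_k$.
\item Prove a lemma on square-summable sequences which gives $\liminf_k a_k(a_1+\dots+a_k)=0$ \cite[Lemma~30.6]{book}.
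\item Pass to a subsequence supplied by that lemma, show that its limit satisfies the variational inequality for the intersection, and return to the full sequence.
\end{enumerate}
Our proof keeps part~2. Part~1 is not needed, and parts~3--5 are replaced by the identity above, which is the expansion of a square, together with $S_k\ge0$.

The difficulty that parts~3--5 address does occur under the hypotheses of Theorem~\ref{th:main}. In $\mathbb R^2$, take $C_1=\{(s,t):t\ge s^2\}$ and $C_2=\{(s,t):t\le0\}$, with $N_1=\{1,2\}$, $N_2=\{2\}$ and $x=(1,0)$. Here $C=\{0\}$, so the proof gives $x^k\to0$ and $y_1^k\to0$. The correction $p_1^{k+1}$ is normal to $C_1$ at $y_1^k$, and so equals $\lambda_k(2y_{11}^k,-1)$ for some $\lambda_k\ge0$. Its first component tends to $1$ by \eqref{eq:balance}. Hence $\lambda_k\to\infty$, and no argument that relies on bounded corrections can prove the theorem.

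\subsection{An error bound}

Summing the same identity shows that the squared error after $k$ steps is at most the gap left by the quadratic penalty method with parameter $k$. This is not used in the proof of Theorem~\ref{th:main}.

\begin{prop}\label{prop:bound}
For every $k\ge1$, with $\dist$ the Euclidean distance,
\[
\|x^{k+1}-P_C^l(x)\|_l^2\ \le\ \min_{v\in C}\|v-x\|_l^2-\min_{v\in\mathbb R^n}\Bigl\{\|v-x\|_l^2+k\sum_i\dist(v,C_i)^2\Bigr\}.
\]
\end{prop}

This is a primal counterpart of the proximal estimates in \cite{guler,beck}. Appendix~\ref{sec:boundproof} contains the proof.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for CAD follows from two expansions of one energy, with no product space, dual problem or growth estimate for the corrections. Taking every $N_i=\{1,\dots,n\}$ gives the convergence of the simultaneous Dykstra algorithm in $\mathbb R^n$ as a special case. The Boyle--Dykstra theorem also covers cyclic projections onto any number of sets, and we make no claim to simplify that case.

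\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of convergence}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Translating $x$ and all the $C_i$ by one vector translates $x^k$ and $y_i^k$ and leaves $p_i^k$ unchanged. We may therefore assume that $P_C^l(x)=0$, and in particular that $0\in C$. Define
\[
S_k=\sum_i\|p_i^k\|^2,\qquad E_k=\sum_i\|x^k+p_i^k\|_{N_i}^2-S_{k+1}.
\]

\emph{Two expansions.} Summing component $j$ of $p_i^{k+1}-p_i^k=x^k-y_i^k$ over $i\in L_j$ gives $l_j(x_j^k-x_j^{k+1})$. Hence, by induction,
\begin{equation}\label{eq:balance}
\sum_{i\in L_j}p_{ij}^k=l_j(x_j-x_j^k).
\end{equation}
The sum in $E_k$ therefore expands to $\|x^k\|_l^2+2\langle x^k,x-x^k\rangle_l+S_k$, so
\begin{equation}\label{eq:first}
E_k=\|x\|_l^2-\|x-x^k\|_l^2+S_k-S_{k+1}.
\end{equation}
Substituting $x^k+p_i^k=y_i^k+p_i^{k+1}$ before expanding gives instead
\begin{equation}\label{eq:second}
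E_k=\sum_i\Bigl(\|y_i^k\|_{N_i}^2+2\langle p_i^{k+1},y_i^k\rangle\Bigr).
\end{equation}

\emph{The energy bounds the error and decreases.} Since $x_j^{k+1}$ is the mean of the $y_{ij}^k$ over $i\in L_j$, we have $\sum_{i\in L_j}(y_{ij}^k)^2\ge l_j(x_j^{k+1})^2$. Using this and \eqref{eq:vi} in \eqref{eq:second},
\begin{equation}\label{eq:lower}
E_k\ \ge\ \|x^{k+1}\|_l^2+2\sum_i\langle p_i^{k+1},c_i\rangle\qquad\text{for any points }c_i\in C_i .
\end{equation}
The choice $c_i=0$ gives $E_k\ge\|x^{k+1}\|_l^2$. For $k\ge2$, apply \eqref{eq:lower} to $E_{k-1}$ with $c_i=y_i^k$ and subtract \eqref{eq:second}. As $p_i^k-p_i^{k+1}=y_i^k-x^k$ vanishes outside $N_i$, this gives
\[
E_{k-1}-E_k\ \ge\ \sum_i\Bigl(\|x^k\|_{N_i}^2-\|y_i^k\|_{N_i}^2+2\langle y_i^k-x^k,y_i^k\rangle\Bigr)=\sum_i\|x^k-y_i^k\|^2 .
\]
Thus $E_k$ decreases to a limit $E\ge0$, the sequence $x^k$ is bounded, and $x^k-y_i^k\to0$ for each $i$.

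\emph{The limit is zero.} Each $y_i^k$ lies in the closed set $C_i$, so all cluster points of the bounded sequence $x^k$ lie in $C$. Since $P_C^l(x)=0$, it follows that $\liminf_k\|x-x^k\|_l\ge\|x\|_l$. Now \eqref{eq:first} gives
\[
\limsup_{k\to\infty}\,(S_{k+1}-S_k)\le-E .
\]
If $E>0$, then $S_k\to-\infty$, contradicting $S_k\ge0$. So $E=0$ and $\|x^{k+1}\|_l^2\le E_k\to0$, which proves the first assertion.

\emph{Rescaling.} Return to the original coordinates. The sets $D^{-1}C_i$ have the same index sets $N_i$, and hence the same weights $l_j$. As $\|D^{-1}v-D^{-1}x\|_l=\|v-x\|$, the limit for the rescaled data is $P^l_{D^{-1}C}(D^{-1}x)=D^{-1}P_C(x)$.
\end{proof}

\subsection{Proof of the error bound}\label{sec:boundproof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Again take $P_C^l(x)=0$, so that $\min_{v\in C}\|v-x\|_l^2=\|x\|_l^2$. Let $\bar x$ and $\bar y_i$ be the averages of $x^t$ and $y_i^t$ over $1\le t\le k$. Then $\bar y_i\in C_i$, and \eqref{eq:cad} gives $p_i^{k+1}=k(\bar x-\bar y_i)$. Hence $S_{k+1}\ge k^2\sum_i\dist(\bar x,C_i)^2$. By monotonicity of $E_t$, identity \eqref{eq:first} with $S_1=0$, and convexity of the squared norm,
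\begin{align*}
\|x^{k+1}\|_l^2\le E_k\le\frac1k\sum_{t=1}^kE_t
&=\|x\|_l^2-\frac1k\sum_{t=1}^k\|x-x^t\|_l^2-\frac{S_{k+1}}k\\
&\le\|x\|_l^2-\Bigl(\|\bar x-x\|_l^2+k\sum_i\dist(\bar x,C_i)^2\Bigr).
\end{align*}
The last bracket is the penalised objective at $v=\bar x$, and so is at least its minimum.
\end{proof}

\end{document}
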